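# Multi-player Bandits with Load-Dependent Rewards: Centralized Regret When No Single Player Can Be Heard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic multi-player multi-armed bandits (MP-MAB) in which $M$ players share $K$ arms, $M$ may be arbitrarily larger than $K$, and the mean reward of an arm is an unknown non-increasing function of its load. Each player observes only her own rewards. If one player moves a mean by $O(1/M)$, no code can deliver a bit from her in $o(M)$ rounds. We construct a collective code with which the players nevertheless average their private statistics, and agree exactly on the result, in a number of rounds polylogarithmic in $M$. The code uses a public random seed but needs neither knowledge nor smoothness of the load curves. Two regret bounds against the best allocation follow. If returns are diminishing and some unknown arm has congestion gap $\gamma$, the regret is $\tilde O(\sqrt{MKT}+MK/\gamma^2)$. For $K\ge3$ and $T\ge K/\gamma^4$ this is optimal in all four parameters up to logarithms. For fixed $K$ and $\gamma$ it matches the centralized regret up to logarithms, for every $M$ and $T$. With monotonicity alone, the regret is $\tilde O(K^2M\sqrt T)$, which is optimal in $M$ and $T$ up to logarithms.

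## I. Introduction

In the MP-MAB problem, several players learn to share a set of arms without exchanging messages. The problem models uncoordinated spectrum access, and its best algorithms rest on one idea: a deliberate collision carries a bit [2], [3]. Followers use such bits to report their statistics to a leader, who sends back instructions.

Shi and Shen [1] observed that in modern radio systems a collision usually lowers the reward instead of erasing it. They treated the resulting interaction as a noisy channel and protected each message with an error-correction code. Their EC3 algorithm approaches the centralized regret, with a communication term proportional to $M^2K\log T$. It requires $M\le K$, a collision-free optimal allocation, and known bounds that separate collision means from no-collision means. They ask how to remove the last two requirements. For $M>K$ they sketch an extension that explores all $K^M$ joint actions.

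Partial rewards under collisions matter most when $M\gg K$, since every player must then share. This is also the regime in which the usual idea fails. One more player on a heavily loaded arm changes the mean by about $1/M$. As we show, everyone else together then needs $\Omega(M)$ rounds to learn one bit from her. It is therefore natural to expect a price of decentralization that is polynomial in $M$.

We show that this expectation is wrong. Learning requires the *average* of the players' statistics, and an average can be computed exponentially faster than any one of its terms can be transmitted. The contributions are the following.

- **A collective code for an unknown monotone channel (Theorem 1).** A small majority shifts the load of an arm, and the listeners turn this shift into a larger majority. Such amplification stalls wherever the load curve is flat. The code therefore builds a ladder of nested steep intervals, using the coarse ones to locate the finer ones.

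- **Centralized regret for any number of players (Theorem 2).** With diminishing returns and a congestion gap $\gamma$ on one unknown arm, the regret is $\tilde O(\sqrt{MKT}+MK/\gamma^2)$. For example, if $M\ge T$ and $K,\gamma$ are fixed, the regret per player is polylogarithmic. A lone learner's minimax regret is of order $\sqrt T$.

- **No separation assumption (Theorem 3).** For arbitrary non-increasing load curves the regret is $\tilde O(K^2M\sqrt T)$, with no further terms. This removes all three requirements above.

- **Lower bounds (Theorem 4).** Both terms of the first bound are necessary once $T\ge K/\gamma^4$. The second bound has the optimal dependence on $M$ and $T$.

Section II reviews earlier work and Section III gives the model. Section IV presents the code, Section V the algorithms, and Section VI their analysis. Section VII discusses extensions and limitations, and Section VIII concludes. The longer proofs are in the appendices.

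## II. Related Work

**Collision-sensing and no-sensing MP-MAB:** Communication through forced collisions was developed in [2], and [4] attains the centralized asymptotic regret when collisions are observed. Coding for unobserved collisions appears in [5] and [1]. Huang, Combes and Trinh [6] remove prior knowledge of the means when collisions give zero reward. They first have the players agree on a usable arm, and our initialization phases have the same purpose. Pacchiano, Bartlett and Jordan [7] allow one unknown collision mean that lies below every arm mean. Bubeck, Budzinski and Sellke [8] obtain $\sqrt T$ regret without any collisions by using shared randomness. Gan [9] obtains $\sqrt T$ regret for adversarial no-sensing rewards. All these works have $M\le K$.

**Load-dependent rewards:** The closest model is that of Bande, Magesh and Veeravalli [10], who also assume labeled players and known $M$. They require a known lower bound $\Delta$ on a normalized optimality gap, and zero reward above a load $N\ge M/K$. Their regret is $O(M^2KN\Delta^{-2}\log T)$, since each player estimates every mean herself. Heterogeneous versions with regret polylogarithmic in $T$ for a fixed population are studied in [11] and [12], the latter with a known shape for the load curve. Wang, Xie and Lui [13] treat arms with unknown capacities and explicit feedback about sharing. We know of no earlier guarantee for unknown load curves and own-reward feedback whose cost per player is polylogarithmic in $M$.

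**Other related works:** Majority amplification under noise is well established in distributed computing [14]. In the noisy PULL model, broadcast takes linear time [15], whereas consensus takes logarithmic time [16]. Proposition 1 and our amplification step are analogues of those results. In that model the response to the population is linear and known. Here it is unknown and can be a staircase, which is why the ladder is needed. Agreement through a public random threshold is due to Rabin [17], and computing sums through interference goes back at least to [18]. Centralized allocation with separable concave returns is studied in [19] with gradient feedback. Our exploration uses a design argument of Kiefer–Wolfowitz type [20].

## III. MP-MAB Model and Problem Formulation

There are $M\ge2$ players, $K\ge2$ arms and $T\ge K$ rounds. The players know $M,K,T$ and their own labels. They share a clock and a random seed drawn before the game, independently of the instance. They also have private randomness.

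If $n$ players pull arm $k$ in a round, each receives an independent draw from an unknown distribution on $[0,1]$ that depends on $(k,n)$. Its mean is $f_k(n)$. A player observes her own reward and nothing else.

**Assumption 1.** Every $f_k$ is non-increasing on $\{1,\dots,M\}$.

This is the monotonicity condition of the refined model in [1], and it is in force throughout. Let $g_k(n)=nf_k(n)$ and $g_k(0)=0$. An *allocation* is a vector $x$ of non-negative integers with $\sum_kx_k=M$. Put

$$W(x)=\sum_kg_k(x_k),\qquad W^*=\max_xW(x),\qquad \operatorname{gap}(x)=W^*-W(x).$$

If $x(t)$ is the allocation in round $t$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\operatorname{gap}(x(t)).$$

The benchmark may place any number of players on an arm. One of our two upper bounds uses a further condition.

**Assumption 2.** Every $g_k$ is non-decreasing and concave on $\{0,\dots,M\}$, and some arm $k$ satisfies

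$$f_k(\lceil M/4\rceil)-f_k(\lceil 3M/4\rceil)\ge\gamma>0.$$

Neither this arm nor the *congestion gap* $\gamma$ is known to the players.

Let $L=C_0\log(MKT)$ for a large absolute constant $C_0$. The notation $\tilde O$ hides absolute constants and fixed powers of $L$. We write $[v]_0^1$ for $v$ clipped to $[0,1]$. Unspecified choices follow a fixed public rule, and each use of the seed reads a fresh part of it.

Each concentration bound used below fails with conditional probability at most $2e^{-L}$, and there are polynomially many of them in $MKT$. The *typical event* is that none fails. Its complement has probability at most $1/(MT)$ and so adds at most $1$ to the regret. Outside the typical event the players may behave arbitrarily.

## IV. Implicit Communication for Load-Dependent MP-MAB

### A. The Limit of Point-to-Point Communication

**Proposition 1.** *Let the rewards be Bernoulli with means in $[1/8,7/8]$, and let $f_k(n)-f_k(n+1)\le\Lambda/M$ for all $k,n$. Give $\ell$ players the same uniformly random bit. Under any protocol, even with the instance known, the mutual information between this bit and the joint view of all other players after $t$ rounds is at most $10t\ell^2\Lambda^2/M$.*

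*Proof.* Let $Q$ be the law of that view, including the seed and private randomness, when the $\ell$ senders are removed from the game. The past view determines the other players' actions. Whatever the senders do, each of the at most $M$ new rewards has a mean within $\ell\Lambda/M$ of its mean under $Q$. We have

$$\mathrm{kl}(p,q)\le10(p-q)^2\qquad\text{for }q\in[1/8,7/8].\tag{1}$$

By convexity and the chain rule, the divergence from $Q$ is at most $10t\ell^2\Lambda^2/M$ for either value of the bit. This bounds the mutual information. ∎

Thus a leader needs $\Omega(M/\Lambda^2)$ rounds for her first bit. The bound leaves room for groups of about $\sqrt M$ players to be heard quickly. This is also the size of the sampling error in a sum over $M$ players.

### B. Links and Teams

A *link* is a tuple $(x,k,k',s)$. Here $x$ is an allocation, $k\ne k'$ are arms with loads $a=x_k\ge1$ and $b=x_{k'}\ge1$, and $s$ is a power of two satisfying

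$$8(s-1)\le\min\{a,b\}.$$

Its *drop* is $D=f_k(a)-f_k(a+s)$ and its *strength* is $aD/M$. Let $x\langle i\rangle$ be $x$ with $i$ players moved from $k'$ to $k$. The *footprint* of the link is

$$\{x\langle i\rangle:\ -2(s-1)\le i\le3s-2\}.$$

In the footprint, arm $k$ has at most $2a$ players and arm $k'$ has at most $2b$.

A *team* is any set of $w=2s-1$ players. Suppose each member holds a bit, and $c$ of the bits equal $1$. For $a-2(s-1)\le v\le a+s-1$, the team *transmits with offset $v$* as follows. Members holding $1$ pull $k$, and the other members pull $k'$. Of the non-members, $v$ pull $k$, $a+b-w-v$ pull $k'$, and the rest fill the other arms as in $x$. Arm $k$ then has load $v+c$.

The condition on $s$ gives $a+b-w-v\ge0$ and $v\ge\max\{w,a/2\}$. Hence a second team, or any $\lceil a/2\rceil$ non-members, can listen on arm $k$.

### C. Reliable Averaging with a Ladder Code

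Fix a link and a *level* $\lambda\in(0,1]$, and write $f=f_k$. Define

$$d=\frac{\lambda M}{4a},\qquad H=2+\log_2s,\qquad \eta_\ell=\frac{d\ell}{sH},\qquad G=\frac{32\sqrt L\,sH}{wd},\qquad r=\lceil100G^2L\rceil .$$

The strength is at least $\lambda/4$ exactly when $D\ge d$.

Let $\ell_0$ be the largest power of two not exceeding $\sqrt s$. For a power of two $\ell\in[\ell_0,s]$, a *rung of length $\ell$* is an integer interval $[u,u+\ell]\subseteq[a,a+s]$ with

$$f(u)-f(u+\ell)\ge\frac{d\ell}{2s}.$$

If $D\ge d$, then $[a,a+s]$ is a rung. We write $\bar Y(n)$ for a player's average of $r$ fresh rewards from arm $k$ at load $n$. The code consists of six procedures.

**Amplify$(\ell)$.** Each member of a team holds a statistic $Z$. She privately sets her bit to $1$ with probability $[\frac12+GZ]_0^1$. If $G\eta_\ell<1$, the team then runs Test$(s-\ell,2\ell)$.

**Test$(\tau,\ell)$**, for $0\le\tau\le w-\ell$. Let $[u,u+\ell]$ be the known rung of length $\ell$. The team transmits with offset $u-\tau$. Each member of a disjoint team forms

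$$Z=\bar Y(u)+\bar Y(u+\ell)-2\bar Y(u-\tau+c).$$

The first two terms come from rounds at fixed loads, and the third from the transmission. The second team then runs Amplify$(\ell)$.

**Agree.** Run Test$(\tau,s)$ successively $\lceil2L\rceil$ times, each time drawing $\tau$ uniformly from $\{0,s-1\}$ with the seed. The last team then transmits with offset $a$ to all other players, in $O(M/a)$ groups. Each listener sets her bit as in Test$(0,s)$.

**Ladder.** For $\ell=s/2,s/4,\dots,\ell_0$, let $[u,u+2\ell]$ be the last rung found. Each member of a team forms

$$Z=\bar Y(u)+\bar Y(u+2\ell)-2\bar Y(u+\ell).$$

Run Amplify$(\ell)$ and Agree. Keep the left half of the rung if the result is $1$, and the right half otherwise.

**Average$(B)$.** The members of a team hold numbers $\zeta_m\in[0,1]$ that differ pairwise by at most a public $B\ge e^{-L}$. The players make $\lceil3L\rceil$ bisection steps on $[0,1]$. At a midpoint $y$ they proceed as follows.

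- If $w<144L$, member $m$ takes the bit $\mathbb 1\{\zeta_m>y\}$.
- Otherwise she takes the bit $1$ with probability $[\frac12+\frac{\zeta_m-y}{4B}]_0^1$, and the team runs Test$(s-1,\ell_0)$.

They then run Agree and keep the upper half if its result is $1$. The output is the final midpoint.

**Probe.** This procedure decides whether a link can be used. It must work even if the link is useless, and even if some players consider it too costly to try. Each player is privately *absent* or *present*. A present player may be *willing*, and a willing player may be *eager*. We require

$$\text{someone eager}\Rightarrow\text{all willing},\qquad\text{someone willing}\Rightarrow\text{all present}.\tag{2}$$

Unless stated otherwise, everyone is eager.

If $d>1$, everyone answers "no" at once. Otherwise the present players, in $O(M/a)$ groups, each form $\hat D=\bar Y(a)-\bar Y(a+s)$. A fixed team starts Agree, where a member's bit is $1$ if she is eager and $\hat D\ge3.5d$. A player answers "yes" if she is willing, her result from Agree is $1$, and her own $\hat D\ge2d$. The schedule of Probe depends only on the link, the level and the seed.

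**Theorem 1 (Collective code).** *Probe lasts a predetermined number $\tilde O(\lambda^{-2})$ of rounds. So do Ladder and Average on a link of strength at least $\lambda/4$. When everyone is present, they use only allocations in the footprint. On the typical event:*

1. *All players give the same answer to Probe. If it is "yes", everyone was present and the strength is at least $\lambda/4$. It is "yes" whenever everyone is eager and the strength is at least $\lambda$.*
2. *Suppose the strength is at least $\lambda/4$ and Ladder has been run. Then Average$(B)$ gives all $M$ players the same number, within $24B\sqrt{L/w}$ of the team's mean.*

The proof is in Appendix A. For teams of size proportional to $M$, Proposition 1 shows that the precision $\tilde O(M^{-1/2})$ cannot in general be improved in this time.

## V. Algorithm Design

We give two algorithms: CROWD-D for diminishing returns, and CROWD-M for all monotone curves. Each has an initialization phase that looks for a link, alternating exploration and communication phases, and an exploitation phase.

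Both use a fixed division of $[1,M]$ into *segments* $[a,a+s]$. Start at $a=1$, take the largest power of two $s$ with $8(s-1)\le\min\{a,M-a\}$, and continue from $a+s$ until $M$ is reached. Then $s\ge\min\{a,M-a\}/16$, so the number of segments is $N_0=O(\log M)$. For every segment and every integer $1\le n<a+s$,

$$n\le2a,\qquad M-a\le2(M-n).\tag{3}$$

A *basic link* is built from a segment and two arms $k\ne k'$. Its allocation has $a$ players on $k$ and $M-a$ on $k'$.

### A. The CROWD-D Algorithm

Extend each $g_k$ linearly between integers, and let $\mathcal S=\{y\in\mathbb R_{\ge0}^K:\sum_ky_k=M\}$. To *play* $y\in\mathcal S$, the players draw a public uniform $U\in[0,1)$ and set

$$x_k=\lfloor U+y_1+\dots+y_k\rfloor-\lfloor U+y_1+\dots+y_{k-1}\rfloor.$$

They fill these places by a public uniform permutation. Since $x_k$ is the floor or ceiling of $y_k$ and has mean $y_k$, we have $\mathbb Eg_k(x_k)=g_k(y_k)$. So $\max_{\mathcal S}W=W^*$, and playing $y$ costs $\operatorname{gap}(y)$ in expectation.

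**Initialization phase.** Call a segment *central* if it contains $[n,n+1]$ for some integer $n$ with $M/4\le n<3M/4$. For $\lambda=1,\frac12,\frac14,\dots$, probe the basic links that have a central segment and $k'=k+1\pmod K$. Stop at the first "yes" and run Ladder. All later communication uses this link.

**Exploration and communication phases.** Let $E_p=M2^{-p}$. Let $P$ be the least integer with $E_P\le\sqrt{MK/T}$, and set $\beta=1/(4P)$ and $\alpha=\beta/2000$.

The subroutine **Estimate$(z,\mathcal Y,E)$** receives a center $z\in\mathcal S$, a set $\mathcal Y\subseteq\mathcal S$ and a tolerance $E$. It estimates $W$ at $z$ and on the slightly shrunken set

$$\mathcal Y'=z+\frac{\mathcal Y-z}{1+\beta}.$$

Shrinking keeps the candidates away from sharp bends in the curves, so that few statistics suffice.

1. *Cells.* Let $\rho=E/(200K)$. The cells of arm $k$ are $\{z_k\}$ and those intervals $z_k\pm[\rho(1+\alpha)^i,\rho(1+\alpha)^{i+1})$, $i\ge-1$, that meet $[0,M]$. There are $N=\tilde O(K)$ cells in all. Let $\mathcal I(y)$ consist of the cell of $y_k$ for each arm with $|y_k-z_k|\ge\rho$.

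2. *Design.* Choose a distribution $\pi$ on at most $N+1$ points of $\mathcal Y'$ such that
$$\sum_{I\in\mathcal I(y)}\frac1{\pi_I}\le N\quad\text{for all }y\in\mathcal Y',\qquad\text{where }\pi_I=\pi\{y':I\in\mathcal I(y')\}.\tag{4}$$

3. *Exploration.* Let $t=\lceil L^{C}(MK/E^2+K\sqrt M/E)\rceil$, for a large absolute constant $C$. Play $z$ for $t$ rounds. For each $y$ in the support of $\pi$, play each of the two points $z+(1+\alpha)^{\pm1}(y-z)$ for $\lceil t\pi(y)\rceil$ rounds.

4. *Communication.* For each visited cell $J$ of arm $k$, consider the $t_J$ rounds in which the played point had its $k$-th coordinate in $J$. Let $\bar y_J$ be the mean of that coordinate. Let $\zeta_m$ be player $m$'s total reward from arm $k$ in these rounds, divided by $t_J$. A public uniformly random team runs Average with
$$B=4\sqrt{\frac{L\bar y_J}{Mt_J}}+\frac{4L}{t_J}.$$
Let $\hat g_J$ be $M$ times the output.

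5. *Interpolation.* Set $\hat W(y)=\sum_k\hat g_k(y_k)$. If $|y_k-z_k|<\rho$, then $\hat g_k(y_k)=\hat g_{\{z_k\}}$. Otherwise let $J,J'$ be the two cells adjacent to the cell of $y_k$, and interpolate linearly between $(\bar y_J,\hat g_J)$ and $(\bar y_{J'},\hat g_{J'})$.

> **Algorithm 1: CROWD-D**
>
> 1. Run the initialization phase and pick any $z\in\mathcal S$.
> 2. For $j=0,\dots,P-1$:
>    - Set $\mathcal Y_0=\mathcal S$.
>    - For $p=0,\dots,j$, compute $\hat W=\text{Estimate}(z,\mathcal Y_p,2E_p)$ and set $\mathcal Y_{p+1}=\{y\in\mathcal Y_p':\hat W(y)\ge\hat W(z)-E_p/8\}$.
>    - Replace $z$ by a point that maximizes the last $\hat W$ over $\mathcal Y_j'$ to within $E_j/8$.
> 3. Play $z$ until round $T$.

### B. The CROWD-M Algorithm

Under Assumption 1 alone a link may not exist, and a link that does exist may be too costly. The guiding rule is to use level $\lambda$ only on allocations whose gap is $\tilde O(KM\lambda)$.

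Assume $T\ge K^2$. In this algorithm, $P$ is the largest integer with $\epsilon_*:=2^{-P}\ge K/\sqrt T$. Define

$$\nu_k=f_k(M),\qquad\nu^*=\max_k\nu_k,\qquad\Delta_k=\nu^*-\nu_k,\qquad\kappa(x)=\frac1M\sum_kx_k\Delta_k,\qquad A=8KN_0.$$

**Initialization phase.** Each player keeps a private set of *open* arms, initially all of them. Stage $p=0,\dots,P$ has level $\lambda=2^{-p}$ and consists of two steps.

1. Each arm has a slot of $\lceil2L/\lambda^2\rceil$ rounds. A player pulls that arm in its slot if it is open for her, or if she closed it in the previous stage. Otherwise she pulls her *default arm*. After all slots, her default becomes the open arm with the largest sample mean. For each open arm $k$, she sets $\hat\Delta_k$ to that largest mean minus the sample mean of $k$. She closes $k$ if $\hat\Delta_k\ge4\lambda$. A closed arm keeps its last $\hat\Delta_k$.

2. All basic links are probed at level $\lambda$. For each one, a player computes $\hat\kappa$ for its allocation, using her own $\hat\Delta_k$ in place of $\Delta_k$. She is eager if $\hat\kappa\le2A\lambda$, willing if $\hat\kappa\le6A\lambda$, and present if $\hat\kappa\le18A\lambda$. Absent players pull their default arms.

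At the first "yes", the players run Ladder and the phase ends. We call this link the *primary link*. If every answer is "no", each player pulls her default arm until round $T$.

**Exploration and communication phases.** The primary link may have very small teams. The players therefore look for further links near the loads that they need to measure.

Let $h(n)=\min\{n,(M-n)/K\}$. Divide $\{1,\dots,M\}$ into consecutive *blocks*, where the block starting at $n$ ends at $n+\lfloor h(n)/16\rfloor$. There are $O(K\log M)$ blocks. As $h$ is 1-Lipschitz, a block $\mathcal B=[n_-,n_+]$ satisfies

$$n_+\le2n_-,\qquad n_+-n_-\le h(n)/8\quad\text{for all }n\in\mathcal B.\tag{5}$$

Phase $j$ has accuracy $\epsilon=2^{-j}$ and a public set $\mathcal X_j$ of surviving allocations. Consider an arm $k$ and a block $\mathcal B$. If $n_+\le\epsilon M$, set $\hat g_k=0$ on the block. Otherwise let $\eta=\epsilon M/(5n_+)$, and list in order the loads $n\in\mathcal B$ that arm $k$ takes in $\mathcal X_j$.

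Measure the two ends of this list, as described next. Whenever consecutive measured loads $u<v$ have unmeasured list entries between them and $\hat f(u)-\hat f(v)>4\eta$, measure the median of those entries. Finally, for each $n$ in the list, set $\hat g_k(n)=n\hat f(u)$, where $u$ is the last measured load not exceeding $n$.

**Measure$(k,n)$** takes an allocation $x\in\mathcal X_j$ with $x_k=n$. Let $k'$ be its most loaded arm other than $k$, and put $h=h(n)$. Then $h\le\min\{x_k,x_{k'}\}$.

1. *Local search.* Skip this step if $h<32(P+2)$. Otherwise let $s$ be the largest power of two not exceeding $h/(32(P+2))$, and define radii $\rho_p=s(\lfloor h/(2s)\rfloor-3p)$. For $p=0,\dots,j$, probe at level $2^{-p}$ the links $(x\langle i\rangle,k,k',s)$ and $(x\langle i\rangle,k',k,s)$, for all multiples $i$ of $s$ with $|i|\le\rho_{p+1}$. At the first "yes", stop and run Ladder.

2. *Sampling.* Use the link just found, or the primary link if none was found. Let $w$ be its team size. Each member of a team takes $r'=\lceil2500L^2/(w\eta^2)\rceil$ samples of arm $k$ under $x$, in shifts if $w>n$. The team runs Average$(2\sqrt{L/r'})$ on its sample means. The output is $\hat f(n)$.

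> **Algorithm 2: CROWD-M**
>
> 1. Run the initialization phase. If it finds no link, pull the default arms until round $T$.
> 2. Otherwise let $\mathcal X_0$ be the set of all allocations. For $j=0,\dots,P$:
>    - Compute $\hat g_k$ on every arm and block with $\epsilon=2^{-j}$. Put $\hat g_k(0)=0$ and $\hat W(x)=\sum_k\hat g_k(x_k)$.
>    - Set $\mathcal X_{j+1}=\{x\in\mathcal X_j:\hat W(x)\ge\max_{\mathcal X_j}\hat W-2KM\epsilon\}$.
> 3. Play a fixed element of $\mathcal X_{P+1}$ until round $T$.

## VI. Theoretical Analysis

**Theorem 2 (Diminishing returns).** *Under Assumption 2, CROWD-D satisfies*

$$R(T)\le\tilde O\!\left(\sqrt{MKT}+\frac{MK}{\gamma^2}\right).$$

**Theorem 3 (Arbitrary monotone curves).** *Under Assumption 1 alone, CROWD-M satisfies*

$$R(T)\le\tilde O\big(K^2M\sqrt T\big).$$

**Theorem 4 (Lower bounds).** *There is an absolute constant $c_0>0$ with the following properties.*

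1. *Every decentralized algorithm has regret at least $c_0M\sqrt{KT}$ on some instance satisfying Assumption 1.*
2. *Let $K\ge3$ and $\gamma\le1/24$. Every decentralized algorithm, even one that knows $\gamma$, has*
$$R(T)\ge c_0\min\left\{M\sqrt{KT},\ \sqrt{MKT}+\frac{MK}{\gamma^2}\right\}$$
*on some instance satisfying Assumption 2. Every centralized algorithm has regret at least $c_0(\sqrt{MKT}+M)$ on some such instance.*

If $T\ge K/\gamma^4$, then $MK/\gamma^2\le M\sqrt{KT}$, and Theorem 2 matches the decentralized lower bound in $M$, $K$, $T$ and $\gamma$. For fixed $K$ and $\gamma$, it matches the centralized lower bound for all $M$ and $T$. Both statements are up to logarithms. The second covers horizons $T\ll M$, at which Proposition 1 can rule out all individual messages.

Theorem 4 is proved in Appendix E. For the upper bounds we may assume $\gamma\ge T^{-1/2}$ and $T\ge K^2$, respectively, since otherwise $R(T)\le MT$ suffices. The following lemmas hold on the typical event.

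### A. Initialization Regret

**Lemma 1.** *The initialization of CROWD-D has regret $\tilde O(MK/\gamma^2)$. It returns a link with $w\ge M/128$ at a level $\lambda\ge\gamma/2048$.*

*Proof.* By (3), a central segment has $a\ge M/8$. It also has $M-a\ge M/4$, so $s\ge M/128$. Hence there are at most 128 central segments. They cover $[\lceil M/4\rceil,\lceil3M/4\rceil]$, so one of the probed links has drop at least $\gamma/128$ and strength at least $\gamma/1024$. By Theorem 1, the search stops at a level $\lambda\ge\gamma/2048$. Each level takes $\tilde O(K/\lambda^2)$ rounds, and each round costs at most $M$. ∎

**Lemma 2.** *The initialization of CROWD-M has regret $\tilde O(K^3M/\epsilon_*)$. It ends in one of two ways:*

- *all players have the same primary link, on which each Average costs regret $\tilde O(KM/\epsilon_*)$; or*
- *no player has a link, and the default arms form an allocation with gap $\tilde O(KM\epsilon_*)$.*

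Thus, when the players cannot afford to communicate, they have little to gain from it. The proof is in Appendix B.

### B. Exploration and Communication Regret

**Lemma 3.** *Suppose $\sqrt{MK/T}\le E\le2M$ and $\operatorname{gap}\le E$ on $\mathcal Y\cup\{z\}$. Then Estimate$(z,\mathcal Y,E)$ gives all players the same $\hat W$, with $|\hat W-W|\le E/32$ on $\mathcal Y'\cup\{z\}$. With a link at level $\lambda$, its regret is $\tilde O(MK/E+MK/\lambda^2)$.*

**Lemma 4.** *Suppose $\operatorname{gap}\le8KM\epsilon$ on $\mathcal X_j$, where $\epsilon=2^{-j}$. Then processing one arm and one block gives all players the same estimates, with $|\hat g_k(n)-g_k(n)|\le\epsilon M$ at every surviving load. Its regret is $\tilde O(KM/\epsilon_*)$.*

These lemmas are proved in Appendices C and D.

### C. Putting Everything Together

*Proof of Theorem 2.* Let $x^*$ be optimal. We show that $\operatorname{gap}(z)\le E_j$ at the start of outer iteration $j$. This is clear for $j=0$. Within iteration $j$, we claim that for $p\le j$,

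$$\operatorname{gap}\le2E_p\ \text{ on }\mathcal Y_p,\qquad z+(1+\beta)^{-p}(x^*-z)\in\mathcal Y_p.$$

Both statements hold for $p=0$. If they hold at $p$, Lemma 3 gives estimation error at most $E_p/16$. By concavity, every point between $z$ and $x^*$ has $W\ge W(z)$. So $z+(1+\beta)^{-p-1}(x^*-z)$ is kept. If $p<j$, every kept point has gap at most $E_j+E_p/4\le2E_{p+1}$. This proves the claim.

Since $(1+\beta)^{-j-1}\ge3/4$, concavity shows that $\mathcal Y_j'$ contains a point with gap at most $E_j/4$. The new center therefore has gap at most

$$E_j/4+2E_j/16+E_j/8=E_{j+1}.$$

There are $O(P^2)$ calls to Estimate, all with $E\ge\sqrt{MK/T}$. By Lemmas 1 and 3, these calls and the initialization cost $\tilde O(\sqrt{MKT}+MK/\gamma^2)$. Exploitation costs at most $TE_P\le\sqrt{MKT}$. ∎

*Proof of Theorem 3.* Suppose a primary link is found. The hypothesis of Lemma 4 holds for $j=0$. If it holds in phase $j$, then $|\hat W-W|\le KM\epsilon$ on $\mathcal X_j$. So an optimal allocation survives, and every survivor has gap at most $4KM\epsilon$. This is the hypothesis for phase $j+1$.

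There are $\tilde O(K^2)$ triples of phase, arm and block. By Lemmas 2 and 4, whether or not a link is found,

$$R(T)\le\tilde O\left(\frac{K^3M}{\epsilon_*}+KM\epsilon_*T\right)=\tilde O\big(K^2M\sqrt T\big).\qquad∎$$

## VII. Extensions and Limitations

### A. All Congestion Strengths

The two algorithms can be combined.

**Corollary 1.** *Under Assumption 2, one algorithm that does not know $\gamma$ attains*

$$R(T)\le\tilde O\left(\min\left\{K^2M\sqrt T,\ \sqrt{MKT}+\frac{MK}{\gamma^2}\right\}\right).$$

*Hence, for fixed $K\ge3$, all $\gamma\le1/24$, and all $M$ and $T$, the minimax regret per player is*

$$\tilde\Theta\left(\min\left\{\sqrt T,\ \sqrt{T/M}+\gamma^{-2}\right\}\right).$$

*Proof.* Run the initialization of CROWD-D only at levels with $\lambda^{-2}\le K\sqrt T$. If it succeeds, continue with CROWD-D. The regret is $\tilde O(\sqrt{MKT}+MK/\lambda^2)$, which satisfies both bounds. If it fails, the proof of Lemma 1 gives $\gamma^{-2}=\Omega(K\sqrt T)$, and running CROWD-M satisfies both bounds. The lower bound is Theorem 4. ∎

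### B. Unknown Time Horizon

Restarting with doubled horizons changes the bounds by at most a logarithmic factor, so $T$ need not be known.

### C. What Remains Open

Our model differs from that of [1] in several ways. We assume that $M$ is known and that a public seed is available. Rewards are bounded rather than subgaussian. Players on the same arm receive independent rewards, which is what makes pooling useful. We do not know whether the seed can be removed.

For arbitrary monotone curves, a factor $K^{3/2}$ remains between Theorems 3 and 4. We have not optimized the logarithmic factors or the local computation, and we make no empirical claims.

## VIII. Conclusion

When many players share few arms, the point-to-point capacity of the collision channel does not determine the cost of decentralization. That capacity can vanish with $M$ while the players still compute averages in polylogarithmic time. With diminishing returns and a fixed congestion gap, this yields the centralized minimax regret in $M$ and $T$, up to logarithms. With monotonicity alone, it yields the optimal decentralized dependence on $M$ and $T$, without any separation between collision and no-collision rewards.

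## Appendix A: Proof of Theorem 1

Steps 1–4 assume $D\ge d$.

**Step 1: Amplify and Test.** Conditionally on the past, the statistics $Z$ of a team are independent and have a common mean $\theta$. Let $\xi=G(Z-\theta)$. Hoeffding's inequality gives $\mathbb P(|\xi|>y)\le2e^{-ry^2/(3G^2)}$. Hence $|\xi|\le1/4$ on the typical event, and

$$\mathbb E(|\xi|-1/4)_+\le e^{-L}.$$

We prove two claims by downward induction on $\ell$.

(a) Suppose rungs of all lengths greater than $\ell$ are known. Then Amplify$(\ell)$ ends with a team that is unanimous for $1$ if $\theta\ge\eta_\ell$, and for $0$ if $\theta\le-\eta_\ell$.

(b) Suppose a rung of length $\ell$ is also known. Then Test$(\tau,\ell)$ ends with a team that is unanimous for $1$ if $c\ge\tau+\ell$, and for $0$ if $c\le\tau$.

Claim (a) implies (b). If $c\ge\tau+\ell$, monotonicity gives $\theta\ge f(u)-f(u+\ell)\ge\eta_\ell$. If $c\le\tau$, it gives $\theta\le-\eta_\ell$.

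For (a), let $\theta\ge\eta_\ell$. If $G\eta_\ell\ge1$, then $\frac12+GZ\ge1$ for every member, and all bits are $1$. Since $G\eta_\ell=32\sqrt L\,\ell/w$, this case includes $\ell=s$.

If $G\eta_\ell<1$, each bit equals $1$ with probability at least

$$\mathbb E\left[\tfrac12+\tfrac14G\eta_\ell+\xi\right]_0^1\ \ge\ \tfrac12+\tfrac14G\eta_\ell-e^{-L}.$$

Since $\sqrt w\le3\ell_0\le3\ell$, Hoeffding's inequality shows that the number of ones is at least

$$w/2+8\ell\sqrt L-we^{-L}-\sqrt{wL}\ \ge\ s+\ell.$$

Symmetrically, it is at most $s-\ell$ when $\theta\le-\eta_\ell$. In this case $\ell<s/16$, so Test$(s-\ell,2\ell)$ has admissible arguments. Claim (b) at length $2\ell$ completes the induction.

**Step 2: Agree.** Condition on the count $c$ before a repetition. If $c\le s-1$, the choice $\tau=s-1$ makes the next team unanimous for $0$. If $c\ge s$, the choice $\tau=0$ makes it unanimous for $1$. So each repetition draws a suitable threshold with probability at least $1/2$. The probability that none does is at most $2^{-2L}$, and we exclude this outcome from the typical event.

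Both thresholds preserve unanimity, because $0\le\tau$ and $\tau+s\le w$. In the final transmission each listener is individually correct, because $G\eta_s\ge1$. Thus all players end with the same bit, and this bit was held by some member of the initial team.

**Step 3: Ladder.** The mean of $Z$ is the drop of $f$ over the left half minus its drop over the right half. Amplify$(\ell)$ uses only rungs of length at least $2\ell$, which are already known. By Steps 1 and 2, all players choose the same half. They choose the steeper half unless the two drops differ by less than $\eta_\ell$.

Writing $D_\ell$ for the drop over the chosen interval, we get

$$\frac{D_\ell}{\ell}\ge\frac{D_{2\ell}-\eta_\ell}{2\ell}=\frac{D_{2\ell}}{2\ell}-\frac d{2sH}.$$

We start with $D_s/s\ge d/s$ and make fewer than $H$ steps. Every chosen interval is therefore a rung.

**Step 4: Average.** Let $\bar\zeta$ be the team's mean and $\eta=12B\sqrt{L/w}$. We show that the comparison at $y$ is correct whenever $|\bar\zeta-y|\ge\eta$.

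If $w<144L$, then $\eta>B$, so all members start with the correct bit.

Otherwise $\eta\le B$. At $y=\bar\zeta-\eta$ no clipping occurs, and the expected count is $w/2+3\sqrt{wL}$. For smaller $y$ it is no smaller. The count is then at least $w/2+2\sqrt{wL}\ge s-1+\ell_0$. Symmetrically, it is at most $s-1$ when $y\ge\bar\zeta+\eta$. Steps 1 and 2 give the correct result.

Agree makes every comparison public, including the close ones. So all players hold the same bisection interval, and $\bar\zeta$ stays within $\eta$ of it. Its final length is less than $\eta$, which gives error at most $2\eta$.

**Step 5: Probe.** If $d>1$, the strength is below $\lambda$ and "no" is a valid answer. If someone is absent, nobody is willing by (2), and all answer "no". Otherwise every estimate satisfies $|\hat D-D|\le d/2$.

- If $D<d$, then $\hat D<2d$ for everyone. All answer "no", whatever Agree does.
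- If $D\ge d$, Step 2 applies. A result of $0$ makes all answer "no". A result of $1$ means that some eager member had $\hat D\ge3.5d$. Then everyone is willing, $D\ge3d$, and every $\hat D\ge2d$. All answer "yes".

If everyone is eager and $D\ge4d$, all initial bits are $1$, so the answer is "yes".

**Step 6: Duration.** For $d\le1$ we have $r=\tilde O(d^{-2})$. Each procedure consists of $\tilde O(M/a)$ stretches of $r$ rounds, and $M/(ad^2)=16a/(M\lambda^2)\le16/\lambda^2$. All offsets lie in the permitted range, so all allocations lie in the footprint. ∎

## Appendix B: Proof of Lemma 2

**Step 1: Private estimates.** We show by induction that if an arm is open for someone at the start of stage $p$, then everyone pulls it in its slot.

Whenever this holds, every sample mean of an open arm $k$ is within $\lambda/2$ of $\nu_k$. So a best arm is never closed, and each new estimate satisfies $|\hat\Delta_k-\Delta_k|\le\lambda$.

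Suppose a player skips arm $k$ in stage $p$. She closed it in some stage $q\le p-2$, so $\Delta_k\ge3\cdot2^{-q}$. In stage $q+1$, everyone who still had it open obtained $\hat\Delta_k\ge5\cdot2^{-q-1}$ and closed it. This proves the claim.

An estimate frozen in stage $q$ has error at most $2^{-q}\le\Delta_k/3$. Hence, during the probes of stage $p$,

$$|\hat\kappa-\kappa|\le\lambda+\kappa/3.$$

Any two players' estimates thus satisfy $\hat\kappa'\le2\hat\kappa+3\lambda$, which gives (2). Moreover,

$$\kappa\le A\lambda\ \Rightarrow\ \text{all are eager},\qquad\text{someone is present}\ \Rightarrow\ \kappa\le28A\lambda.\tag{6}$$

**Step 2: Failed probes bound the value of coordination.** Let $\Gamma=W^*/M-\nu^*$. Suppose all probes through stage $p$ fail, and let $\lambda=2^{-p}$. We claim that

$$\Gamma\le4KN_0\lambda.\tag{7}$$

For a basic link, let $v=\max\{\lambda,\kappa/A\}$, and choose $q\le p$ with $v\le2^{-q}<2v$. By (6), everyone was eager for this link in stage $q$. Since the probe failed,

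$$aD/M<2^{-q}\le2\lambda+2\kappa/A.$$

Now take any allocation $x$ and an arm $k$ with $n=x_k\in[1,M-1]$. Let $k'$ minimize $\Delta_{k'}$ among the other arms. Then

$$n\Delta_k+(M-n)\Delta_{k'}\le M\kappa(x).$$

Consider the basic link on $(k,k')$ for any segment with $a+s>n$. By (3), its drop satisfies

$$\frac nMD\le\frac na\,2\lambda+\frac2A\left(\frac nM\Delta_k+\frac na\cdot\frac{M-a}M\Delta_{k'}\right)\le4\lambda+\frac{8\kappa(x)}A.$$

These segments cover $[n,M]$. Summing over segments and arms, and using $A=8KN_0$, gives

$$\sum_{k:x_k\ge1}\frac{x_k}M\big(f_k(x_k)-\nu_k\big)\le4KN_0\lambda+\kappa(x).$$

The left side equals $W(x)/M-\nu^*+\kappa(x)$. This proves (7).

**Step 3: Regret.** By monotonicity, every allocation satisfies

$$\operatorname{gap}(x)\le M(\Gamma+\kappa(x)).$$

In stage $p$ we have $\Gamma=\tilde O(K\lambda)$. This follows from (7) for the previous stage, and is trivial for $p=0$.

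In the first step of a stage $p\ge2$, a player pulls only arms that she left open after stage $p-2$. These have $\Delta_k\le20\lambda$, a bound that is trivial for $p\le1$.

During a probe, absent players pull arms with $\Delta_k\le\lambda$. Present players follow the fixed schedule, so at most $2a$ of them are on $k$ and at most $2(M-a)$ on $k'$. By (6), the resulting allocation has $\kappa\le56A\lambda+\lambda$.

So every round of stage $p$ has gap $\tilde O(KM\lambda)$. The stage lasts $\tilde O(K^2/\lambda^2)$ rounds, and summing over stages gives $\tilde O(K^3M/\epsilon_*)$.

By Theorem 1, all players stop together. If they accept a link at level $\lambda\ge\epsilon_*$, its footprint has gap $\tilde O(KM\lambda)$. Ladder and each later Average then cost $\tilde O(KM/\lambda)$. If they accept none, (7) holds with $\lambda=\epsilon_*$, and every default arm has $\Delta_k\le\epsilon_*$. ∎

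## Appendix C: Proof of Lemma 3

**Step 1: The design exists.** The sets $\mathcal I(y)$, for $y\in\mathcal Y'$, have finitely many incidence vectors. Maximize $\sum_I\log\pi_I$ over their convex hull, summing over the cells that occur. The first-order condition in the direction of $y$ is

$$\sum_I\frac{\mathbb 1\{I\in\mathcal I(y)\}-\pi_I}{\pi_I}\le0,$$

which gives (4). Carathéodory's theorem reduces the support to $N+1$ points.

Scaling $y-z$ by $(1+\alpha)^{\pm1}$ moves each coordinate with $|y_k-z_k|\ge\rho$ to an adjacent cell. So both neighbors of each occurring cell $I$ are visited at least $t\pi_I$ times.

**Step 2: Regret.** For $y\in\mathcal Y'$, put $y^+=z+(1+\beta)(y-z)\in\mathcal Y$. Every point played lies between $z$ and some $y^+$, so its gap is at most $E$ by concavity.

Exploration lasts at most $3t+2(N+1)$ rounds and therefore costs $\tilde O(MK/E+MK)$. The at most $N$ calls to Average cost $\tilde O(MK/\lambda^2)$.

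**Step 3: Statistical error.** We use Bernstein's inequality in the following form. A sum of independent $[0,1]$ variables with total mean $\mu$ is within $2\sqrt{L\mu}+2L$ of $\mu$, except with probability $2e^{-L}$.

Fix a visited cell $J$ of arm $k$. Let $\bar g_J\le\bar y_J$ be the mean of $g_k(y_k)$ over its $t_J$ rounds. The roundings and permutations are independent across rounds. So $t_J\zeta_m$ is a sum of independent $[0,1]$ variables with total mean $t_J\bar g_J/M$. Thus $|\zeta_m-\bar g_J/M|\le B/2$ for all $m$, as Average requires.

Next, $t_J\sum_m\zeta_m$ is the total reward of arm $k$ in these rounds. Apply Bernstein's inequality first to the rounding terms $g_k(x_k)-g_k(\lfloor y_k\rfloor)$, which lie in $[0,1]$ and have mean at most $y_k$. Then apply it to the rewards, given the roundings. This yields

$$\Big|\sum_m\zeta_m-\bar g_J\Big|=O\left(\sqrt{L\bar y_J/t_J}+L/t_J\right).$$

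Hoeffding's inequality also holds for sampling without replacement [21]. So the mean over the random team is within $B\sqrt{L/w}$ of the mean over all players. Theorem 1 adds an error of $24B\sqrt{L/w}$. Since $w\ge M/128$,

$$|\hat g_J-\bar g_J|=\tilde O\left(\sqrt{\bar y_J/t_J}+\sqrt M/t_J\right).$$

Let $y_k$ lie in a cell $I\in\mathcal I(y)$. By concavity of the square root, the interpolated error for arm $k$ is

$$\tilde O\left(\sqrt{y_k/(t\pi_I)}+\sqrt M/(t\pi_I)\right).$$

An arm with $|y_k-z_k|<\rho$ contributes $\tilde O(\sqrt{z_k/t}+\sqrt M/t)$. By Cauchy–Schwarz and (4), the sum over arms is $\tilde O(\sqrt{MN/t}+N\sqrt M/t)$. Our choice of $t$ makes this at most $E/64$.

**Step 4: Bias.** Now replace each $\hat g_J$ by $\bar g_J$. Each $g_k$ is 1-Lipschitz, so the arms with $|y_k-z_k|<\rho$ contribute bias at most $K\rho=E/200$ in total.

For the other arms, let $x^*$ be optimal. Lagrange duality gives a number $\omega$ such that the convex functions

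$$\delta_k(v)=g_k(x_k^*)+\omega(v-x_k^*)-g_k(v)$$

are non-negative on $[0,M]$. They satisfy $\operatorname{gap}(y)=\sum_k\delta_k(y_k)$ on $\mathcal S$.

The interpolated value is an average of $g_k$ over points whose mean is $y_k$. Linear terms therefore cancel, and its bias has the same size as the bias of the corresponding average of $\delta_k$. The points involved have the form $z_k+q(y_k-z_k)$ with $|q-1|\le3\alpha$.

On $[0,1+\beta]$, the function $q\mapsto\delta_k(z_k+q(y_k-z_k))$ is convex with values in $[0,h_k]$, where $h_k=\delta_k(z_k)+\delta_k(y_k^+)$. It is thus $(2h_k/\beta)$-Lipschitz on $[1-\beta/2,1+\beta/2]$. So the bias for arm $k$ is at most $6\alpha h_k/\beta$.

Since $\sum_kh_k\le2E$, the total bias is at most

$$E/200+12\alpha E/\beta<E/64.$$

Together with Step 3, this proves the lemma. ∎

## Appendix D: Proof of Lemma 4

If $n_+\le\epsilon M$, the estimate $0$ is accurate enough and costs nothing. Assume otherwise, so that $\epsilon/5\le\eta\le1/5$. Define the variation of the block by

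$$V=\frac{n_-}M\big(f_k(n_-)-f_k(n_+)\big).$$

A large $V$ means that many loads must be measured. We will show that it also supplies a strong link for measuring them.

**Step 1: Accuracy.** In Measure, each sample mean is within $\sqrt{L/r'}$ of $f_k(n)$. Their average is within $\sqrt{L/(wr')}$. By Theorem 1,

$$|\hat f(n)-f_k(n)|\le49L/\sqrt{wr'}\le\eta.$$

An unmeasured load $n$ lies between measured loads $u<v$ with $\hat f(u)-\hat f(v)\le4\eta$. Monotonicity gives $|\hat f(u)-f_k(n)|\le5\eta$. The error in $g_k$ is thus at most $5\eta n_+=\epsilon M$.

**Step 2: Number of measurements.** An interval is split only if its true drop exceeds $2\eta$. The recursion has depth $O(\log M)$, and the intervals at one depth have disjoint interiors. By (5), at most $5V/\epsilon$ of them are split. The number of calls to Measure is therefore

$$Q\le\min\left\{|\mathcal B|,\ \tilde O(1+V/\epsilon)\right\}.\tag{8}$$

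**Step 3: The local search.** For $0\le p\le P+1$ we have $h/4\le\rho_p\le h/2$. The allocation of each probed link has at least $h/2\ge8s$ players on both arms, so these are valid links. Stage $p$ probes $O(P+2)$ links. Their footprints lie in $\{x\langle i\rangle:|i|\le\rho_p\}$, since $\rho_p=\rho_{p+1}+3s$.

Suppose all probes of stage $p$ fail. Then each of these links has strength less than $2^{-p}$. Summing their drops gives, for both $e\in\{k,k'\}$,

$$x_e\big(f_e(x_e-\rho_{p+1})-f_e(x_e+\rho_{p+1})\big)=\tilde O(M2^{-p}).\tag{9}$$

This has two consequences. First, by (5) the block lies within distance $\rho_{p+1}$ of $n$, so

$$V=\tilde O(2^{-p}).\tag{10}$$

Second, for $|i|\le\rho_{p+1}$, (9) shows that

$$W(x\langle i\rangle)=W(x)+i\big(f_k(x_k)-f_{k'}(x_{k'})\big)\pm\tilde O(M2^{-p}).$$

Add the equations for $i$ and $-i$, so that the linear terms cancel. Gaps are non-negative, and hence

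$$\operatorname{gap}(x\langle i\rangle)\le2\operatorname{gap}(x)+\tilde O(M2^{-p})=\tilde O(KM2^{-p}).$$

These allocations include every footprint of stage $p+1$. By induction, each stage $p$ that is reached has gap $\tilde O(KM2^{-p})$ per round; the case $p=0$ is trivial. It lasts $\tilde O(4^p)$ rounds.

Let $p$ be the last stage reached. Then $2^p\le1/\epsilon$. Also $2^pV=\tilde O(1)$, by (10) for stage $p-1$, or by $V\le1$ if $p=0$. So the search, together with Ladder and Average on any link it finds, has regret

$$\tilde O(KM2^p)=\tilde O\left(\frac{KM}{\max\{V,\epsilon\}}\right).$$

By (8), the sum over all $Q$ calls is $\tilde O(KM/\epsilon)$.

**Step 4: Sampling with a local link.** Here $w\le n$, and $|\mathcal B|\le1+h/8=\tilde O(w)$. Sampling takes $r'=\tilde O(1+1/(|\mathcal B|\epsilon^2))$ rounds under $x$, each costing at most $8KM\epsilon$. By (8), we have $Q\le|\mathcal B|$ and $Q=\tilde O(1/\epsilon)$. The total is again $\tilde O(KM/\epsilon)$.

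**Step 5: Sampling with the primary link.** Suppose some call uses the primary link. If its search was skipped, then $|\mathcal B|=\tilde O(1)$ by (5). If its search failed, then $V=\tilde O(\epsilon)$ by (10). In both cases (8) gives $Q=\tilde O(1)$.

Such a call needs at most $2M/n$ shifts. Each lasts $\tilde O(\eta^{-2})=\tilde O(n^2/(\epsilon M)^2)$ rounds, so sampling takes $\tilde O(\epsilon^{-2})$ rounds and costs $\tilde O(KM/\epsilon)$. By Lemma 2, its Average costs $\tilde O(KM/\epsilon_*)$.

Adding Steps 3–5 and using $\epsilon\ge\epsilon_*$ proves the lemma. ∎

## Appendix E: Proof of Theorem 4

We apply the standard change-of-measure argument [22] to the view of one player. All rewards are Bernoulli.

**The instances.** For part 2, call $\lceil K/2\rceil$ arms *good* and the other arms *bad*. In the reference instance, good arms have mean $1/2$ and bad arms have mean $1/4$, at all loads. For a good arm $i$ and a bad arm $j$, instance $(i,j)$ changes two curves:

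$$f_i(n)=\frac12+\Delta,\qquad f_j(n)=\frac14-\frac{3\gamma n}M.$$

We have $\gamma\le1/24$ and $\lceil3M/4\rceil-\lceil M/4\rceil\ge M/3$, so Assumption 2 holds. The optimum places everyone on arm $i$. The regret is therefore the sum of the players' non-negative losses relative to $1/2+\Delta$.

**The decentralized bound.** Let $c=1/2500$, $\Delta=c\sqrt{K/T}$ and $B=\lceil cK/\gamma^2\rceil$. Fix a player. Stop her view, which includes the seed and her private randomness, just before she sees the reward of her $B$-th bad pull, or after round $T$ if that comes first. Let $N_i,N_j$ count the rewards from arms $i,j$ in this view.

In instance $(i,j)$, whatever the others do, her reward on arm $j$ has a conditional mean within $3\gamma$ of $1/4$. The other arms do not respond to load. By (1) and the chain rule,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{ij})\le10\Delta^2\,\mathbb E_0N_i+90\gamma^2\,\mathbb E_0N_j.$$

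The average of the right side over $(i,j)$ is at most

$$20\Delta^2T/K+270\gamma^2(B-1)/K\le1/8.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $\mathcal E_i$ be the event that she makes at least $B$ bad pulls, or pulls arm $i$ at most $3T/4$ times. The stopped view determines this event. It can fail for at most one $i$, so the average of $\mathbb P_0(\mathcal E_i)$ is at least $1/2$. The average of $\mathbb P_{ij}(\mathcal E_i)$ is therefore at least $1/4$.

On $\mathcal E_i$ she loses at least $\min\{B,\Delta T\}/4$. Summing over players and averaging over $(i,j)$, some instance has regret

$$\Omega\left(M\min\{\sqrt{KT},\,K/\gamma^2\}\right).\tag{11}$$

Making all arms good, and omitting $j$ and the stopping rule, proves part 1.

**The centralized bound.** Fix $j$ and give it the congested curve in the reference instance as well. Apply the same argument to the joint view of all $MT$ pulls, with $\Delta=c\sqrt{K/(MT)}$ and no stopping. This gives regret $\Omega(\sqrt{MKT})$.

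Taking $\Delta=1/4$ instead, for some $i$ at least half of the players miss arm $i$ in the first round, in expectation. This gives regret at least $M/8$.

These two bounds prove the centralized statement. The first also holds for decentralized algorithms, and combining it with (11) completes part 2. ∎

## References

[1] C. Shi and C. Shen, "Multi-player multi-armed bandits with collision-dependent reward distributions," arXiv:2106.13669, 2021.

[2] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *NeurIPS*, 2019.

[3] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, vol. 25, 2024.

[4] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," in *AISTATS*, 2020.

[5] C. Shi, W. Xiong, C. Shen, and J. Yang, "Decentralized multi-player multi-armed bandits with no collision information," in *AISTATS*, 2020.

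[6] W. Huang, R. Combes, and C. Trinh, "Towards optimal algorithms for multi-player bandits without collision sensing information," arXiv:2103.13059, 2021.

[7] A. Pacchiano, P. Bartlett, and M. Jordan, "An instance-dependent analysis for the cooperative multi-player multi-armed bandit," in *ALT*, 2023.

[8] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," in *COLT*, 2021.

[9] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[10] M. Bande, A. Magesh, and V. V. Veeravalli, "Dynamic spectrum access using stochastic multi-user bandits," arXiv:2101.04388, 2021.

[11] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," arXiv:1910.09089, 2019.

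[12] T. Boyarski, A. Leshem, and V. Krishnamurthy, "Distributed learning in congested environments with partial information," arXiv:2103.15901, 2021.

[13] X. Wang, H. Xie, and J. C. S. Lui, "Multi-player multi-armed bandits with finite shareable resources arms: Learning algorithms & applications," arXiv:2204.13502, 2022.

[14] O. Feinerman, B. Haeupler, and A. Korman, "Breathe before speaking: Efficient information dissemination despite noisy, limited and anonymous communication," *Distributed Computing*, vol. 30, 2017.

[15] L. Boczkowski, E. Natale, O. Feinerman, and A. Korman, "Limits on reliable information flows through stochastic populations," *PLoS Comput. Biol.*, vol. 14, 2018.

[16] A. Clementi, L. Gualà, E. Natale, F. Pasquale, G. Scornavacca, and L. Trevisan, "Consensus needs broadcast in noiseless models but can be exponentially easier in the presence of noise," arXiv:1807.05626, 2018.

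[17] M. O. Rabin, "Randomized Byzantine generals," in *FOCS*, 1983.

[18] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[19] X. Fontaine, S. Mannor, and V. Perchet, "An adaptive stochastic optimization algorithm for resource allocation," arXiv:1902.04376, 2019.

[20] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[22] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.
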